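\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Submatrices with the best-bounded pseudoinverses]{Submatrices with the best-bounded pseudoinverses: choosing $k$ rows in $\R^{n\times 2}$ and $\mathbb{C}^{n\times 2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-column case of the Goreinov--Tyrtyshnikov--Zamarashkin hypothesis is now settled, together with its equality criterion. We determine what becomes of both when $k$ rows may be selected, $2\le k\le n-1$. Every real $n\times2$ matrix with orthonormal columns has a $k\times2$ submatrix with $\sigma_2^2\ge (k-1)/n$. This is tight for all such $n$ and $k$, and we describe all the extremal matrices. The bound is the planar case of an inequality for closed polygons in $\R^d$, whose equality cases we also find. For complex matrices and $k\le n-2$ that inequality gives $(k-2/\sqrt3)/n$, which is asymptotically tight for every fixed $k$.
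\end{abstract}

\maketitle

\section{Introduction}

According to the hypothesis of Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ}, a real matrix with $n$ rows and orthonormal columns has a square submatrix of full size whose inverse has spectral norm at most $\sqrt n$. For two columns this was proved by Sengupta and Pautov \cite{SP}. Nesterenko showed that the extremal matrices consist of three clusters of rows \cite{N1} and treated the complex case \cite{N2}. Sun \cite{Sun} found a weighted version with a constructive proof.

In this paper we ask what each additional selected row is worth, and whether three clusters remain the only obstruction. Throughout, $2\le k\le n-1$, and $A_I$ is the submatrix of $A$ with the rows $a_i$, $i\in I$.

\begin{proposition}\label{real}
Every real $n\times 2$ matrix $A$ with orthonormal columns satisfies
\begin{equation}\label{main}
\max_{|I|=k}\sigma_2^2(A_I)\ge\frac{k-1}{n}.
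\end{equation}
For all $n$ and $k$ with $2\le k\le n-1$, equality holds for some $A$.
\end{proposition}

Thus the worst-case squared norm of the best pseudoinverse is exactly $n/(k-1)$. The estimates known for this quantity are collected by Kozyrev and Osinsky \cite{KO}. They include the upper bounds $1+2(n-k)/(k-1)$ and $n/(\sqrt k-1)^2$, and the lower bound $(n-1)/(k-1)$. To our knowledge, the exact value was available only for $k=2$ and in the elementary case $k=n-1$.

To describe equality, we follow \cite{N1} and square vectors of $\R^2$ as complex numbers. Suppose that all rows of $AR$ have unit length for some invertible $R$. Let $v_1,\dots,v_n$ be their squares, $g$ the mean of the $v_i$, and $\Pi$ their convex hull, which is inscribed in the unit circle. Call a vertex $v$ of $\Pi$ \emph{sharp} if its angle is not obtuse, that is, $(v_i-v,v_l-v)\ge0$ for all $i,l$.

\begin{proposition}\label{crit}
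Equality holds in \eqref{main} if and only if there is such an $R$ for which one of the following is true.

1) All the $v_i$ are sharp, and some $k-1$ of them have sum $(k-1)g$.

2) The origin is interior to $\Pi$, and there is a set $V$ of $n-k-1$ indices such that the $v_i$, $i\in V$, are sharp and have sum $(n-k+1)g$. If two of these vectors are non-adjacent vertices of $\Pi$, it is also required that $v_i$ be sharp for all indices $i$ but at most one.
\end{proposition}

For $k=2$ this reduces to the three clusters of \cite{N1}. For larger $k$ the rigidity can disappear. For example, let $4\mid n$, $n\ge8$ and $k=n-2$. Take $n/2$ copies of a unit vector $e$, and any $n/2$ unit vectors that form obtuse angles with $e$ and have sum $-ne/6$. This is a continuous family satisfying 2).

We derive \eqref{main} from a statement about polygons in any dimension $d\ge2$. Put
\begin{equation*}
m=\min(n,d+1),\qquad j=\min\bigl(k,\,n-k,\,\lfloor m/2\rfloor\bigr),\qquad c=\sqrt{\frac{j(m-j)}{m-1}}.
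\end{equation*}

\begin{proposition}\label{poly}
Let $w_1,\dots,w_n\in\R^d$ satisfy $\sum w_i=0$ and $\sum|w_i|=2$. Then
\begin{equation}\label{pol}
\max_{|I|=k}\Bigl(\sum_{i\in I}|w_i|-\Bigl|\sum_{i\in I}w_i\Bigr|\Bigr)\ge\frac{2(k-c)}{n}.
\end{equation}
For fixed $d$ and $k$ the bound is asymptotically tight as $n\to\infty$. For $d\ge3$ and $k\le n-2$, equality holds if and only if the $w_i$ take exactly $m$ values $u_1,\dots,u_m$, with multiplicities $p_1,\dots,p_m$, and

a) $|u_r||u_s|-(u_r,u_s)$ is the same for all $r\ne s$,

b) the numbers $(k-c)p_r/n$ have a common fractional part, equal to $(j-c)/m$ or to $(m-j-c)/m$.
\end{proposition}

In the remaining cases $c=1$. For $d=2$ equality is described by Proposition \ref{crit}. For $k=n-1$ the left-hand side of \eqref{pol} is $2-2\min|w_i|$, so equality means that the polygon is equilateral.

Rounding up a vertex of the natural linear relaxation would give \eqref{pol} with $d$ in place of $c$, whereas $c\le(d+1)/(2\sqrt d)$. For large $k$ and $n-k$, the constant $c$ is the covering radius of the root lattice $A_d$ divided by the circumradius of its regular simplex (see \cite{CS}).

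\begin{corollary}\label{cplx}
For $2\le k\le n-2$, every complex $n\times2$ matrix $A$ with orthonormal columns satisfies
\begin{equation*}
\max_{|I|=k}\sigma_2^2(A_I)\ge\frac{k-2/\sqrt3}{n}.
\end{equation*}
For fixed $k$ the bound is asymptotically tight. Equality holds if and only if $4\mid n$, $k\equiv2\pmod 4$, and the Hopf images of the rows are distributed equally among the vertices of a regular tetrahedron centered at the origin.
\end{corollary}

The case $k=2$ of the corollary is the result of \cite{N2}.

Matrices and polygons are related as in \cite{HK,N0}. Write $a_i^*a_i=\frac12(|w_i|I_2+W_i)$, where $W_i$ is the traceless Hermitian matrix with coordinate vector $w_i$ in the Pauli basis. Then $w_i$ is the square of $a_i$ in the real case ($d=2$) and its Hopf image in the complex case ($d=3$). Every vector $w_i$ arises in this way. Orthonormality of the columns means that $\sum w_i=0$ and $\sum|w_i|=2$, and the bracket in \eqref{pol} equals $2\sigma_2^2(A_I)$.

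\section{Proof of the bounds}

We begin with two lemmas on quadratic functions. Fix integers $1\le t<f$, let $Z\subset\{0,1\}^f$ be the set of vectors with $t$ ones, and let $C$ be a real symmetric $f\times f$ matrix with zero diagonal.

The first lemma serves only as a tool. It is modelled on H\'ajek's product-form approximation $\pi_i\pi_l-\delta_i\delta_l$ to the joint inclusion probabilities of a sample of fixed size \cite{H}.

\begin{lemma}\label{max}
Let $q(z)=z^TCz+\ell(z)$ with $\ell$ affine. Suppose that $\pi\in[0,1]^f$, $\gamma\ge1$ and $\delta\in[0,\gamma/2]^f$ satisfy
\begin{equation}\label{hj}
\sum\pi_i=t,\qquad\sum\delta_i=\gamma,\qquad\delta_i(\gamma-\delta_i)=\pi_i(1-\pi_i).
\end{equation}
Then $\max_Zq\ge q(\pi)-\delta^TC\delta$.
\end{lemma}

\textbf{Proof.} The last condition means that $2\delta_i=\gamma-\sqrt{\gamma^2-4\pi_i(1-\pi_i)}$. This $\delta_i$ is nonincreasing in $\gamma$ and equals $\min(\pi_i,1-\pi_i)$ at $\gamma=1$. Hence suitable $\gamma$ and $\delta$ exist exactly on the compact set
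\begin{equation*}
\Omega=\Bigl\{\pi\in[0,1]^f:\ \sum\pi_i=t,\ \sum\min(\pi_i,1-\pi_i)\ge1\Bigr\}.
\end{equation*}
They are unique and continuous in $\pi$. We have $\gamma>1$ exactly where the last inequality is strict, and there they are smooth by the implicit function theorem.

Put $\Phi(\pi)=q(\pi)-\delta^TC\delta$ and assume that $\Phi>\max_Zq$ somewhere on $\Omega$. For small $\varepsilon>0$ the same holds at a point $\pi$ maximizing $\Phi+\varepsilon|\pi|^2$ on $\Omega$. There are two possibilities at this point.

\textbf{Case A:} $\gamma=1$. Let $K=\{i:\pi_i>1/2\}$. The integer $t-|K|=\sum_{i\notin K}\delta_i-\sum_{i\in K}\delta_i$ is $1$, $-1$ or $0$. We modify $K$ at random.

If this integer is $1$, then $\delta$ vanishes on $K$, and we add one index, choosing $i$ with probability $\delta_i$. If it is $-1$, we remove one index in the same way. If it is $0$, both sums equal $1/2$. We then keep $K$ with probability $1/2$, and exchange $i\in K$ for $l\notin K$ with probability $2\delta_i\delta_l$.

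In each case the indicator $z\in Z$ of the resulting set satisfies $\mathbb Ez=\pi$ and $\mathbb Ez_iz_l=\pi_i\pi_l-\delta_i\delta_l$ for $i\ne l$. So $\Phi(\pi)=\mathbb Eq(z)$, a contradiction.

\textbf{Case B:} $\gamma>1$. Freeze the coordinates with $\pi_i\in\{0,1\}$, where $\delta_i=0$, and drop them from the notation. At least three coordinates remain, and our point is a local maximum along $\one^\perp$. Put
\begin{equation*}
\rho_i=\gamma-2\delta_i=\sqrt{\gamma^2-1+(1-2\pi_i)^2}>|1-2\pi_i|.
\end{equation*}

By \eqref{hj}, $\sum_{l\ne i}(\pi_i\pi_l-\delta_i\delta_l)=(t-1)\pi_i$ identically. So we may add $b_i+b_l$ to the off-diagonal entries $C_{il}$ and keep $\Phi$ unchanged by adjusting $\ell$. This adds $(\operatorname{diag}(\rho)+\one\delta^T)b$ to $C\delta$. That matrix is invertible, so we may assume that $C\delta=0$ at our point.

For $u\in\one^\perp$ let $\delta'$ and $\gamma'$ be the derivatives along $u$, and put $Ju=\delta'-\gamma'\delta/\gamma\in\one^\perp$. Since $C\delta=0$, the second-order condition for a maximum reads
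\begin{equation}\label{stein}
u^TCu+\varepsilon|u|^2\le(Ju)^TC(Ju).
\end{equation}
Differentiating \eqref{hj} gives
\begin{equation*}
(Ju)_i=\theta_iu_i-\gamma'\eta_i,\qquad\theta_i=\frac{1-2\pi_i}{\rho_i}\in(-1,1),\qquad\eta_i=\frac{\delta_i}{\rho_i}+\frac{\delta_i}{\gamma}>0.
\end{equation*}

Suppose that $J$ has a complex eigenvalue $\lambda$ with $|\lambda|\ge1$. Its eigenvector satisfies $u_i=\gamma'\eta_i/(\theta_i-\lambda)$, so $\sum\eta_i/(\theta_i-\lambda)=0$. This expresses $\bar\lambda$ as a mean of the $\theta_i$ with weights $\eta_i/|\theta_i-\lambda|^2$, which is impossible.

Hence the powers of $J$ tend to zero. Iterating \eqref{stein}, as in Stein's stability theorem, we get $u^TCu\le-\varepsilon|u|^2$ on $\one^\perp$. Together with $C\delta=0$ this makes $C$ nonzero and negative semidefinite, although $\tr C=0$. \qed

\medskip

Put $c(f,t)=\sqrt{t(f-t)/(f-1)}\ge1$.

\begin{lemma}\label{quad}
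Let $x\in(0,1)^f$ and $\sum x_i\le t-c(f,t)$. There are $z\in Z$ and $s\in[0,1)$ such that $x'=x+s(\one-x)$ satisfies
\begin{equation*}
\sum x'_i\le t-1,\qquad(z-x')^TC(z-x')\ge0.
\end{equation*}
Moreover, $s>0$ if $\sum x_i<t-c(f,t)$, and also if $c(f,t)>1$ and the $x_i$ are not all equal.
\end{lemma}

\textbf{Proof.} The quantity $\gamma=t-\sum x_i'$ decreases in $s$. It equals $c(f,t)$ at some $s_0\ge0$ and $1$ at some $s_1\in[s_0,1)$. For $s\in[s_0,s_1]$ put $\delta_i=\varphi(x_i')$, where
\begin{equation*}
\varphi(\xi)=\frac{\xi(1-\xi)}{\gamma-1+2\xi}=\frac\gamma2-\frac14\Bigl(\gamma-1+2\xi+\frac{\gamma^2-1}{\gamma-1+2\xi}\Bigr).
\end{equation*}
On $(0,1)$ we have $0<\varphi(\xi)<\min(\gamma/2,1-\xi)$. The function $\varphi$ is concave, and strictly so for $\gamma>1$. Also,
\begin{equation}\label{phi}
\beta=\varphi(\xi)\iff\beta(\gamma-\beta)=(\xi+\beta)(1-\xi-\beta).
\end{equation}

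At $s=s_0$, the numbers $\xi=(t-\gamma)/f$ and $\beta=\gamma/f$ satisfy \eqref{phi}, so $\sum\delta_i\le\gamma$ by Jensen's inequality. At $s=s_1$ we have $\sum\delta_i=(f-t+1)/2\ge\gamma$. Hence $\sum\delta_i=\gamma$ for some $s\in[s_0,s_1]$. If this $s$ is zero, then $s_0=0$ and Jensen's inequality is an equality, which proves the last assertion.

For this $s$ the vector $\pi=x'+\delta$ satisfies \eqref{hj}. It remains to apply Lemma \ref{max} to $q(z)=(z-x')^TC(z-x')$, for which $q(\pi)=\delta^TC\delta$. \qed

\medskip

Equip $\R\times\R^d$ with the form $\langle(\alpha,w),(\alpha',w')\rangle=\alpha\alpha'-(w,w')$. Write $(\alpha,w)\succeq0$ if $\alpha\ge|w|$, and $(\alpha,w)\succ0$ if $\alpha>|w|$.

\begin{lemma}\label{round}
Let $X_1,\dots,X_n\succeq0$, and let $x^0\in[0,1]^n$ satisfy $\sum x_i^0\le k-c$. Then $\sum_{i\in I}X_i\succeq\sum x^0_iX_i$ for some $I$ with $|I|=k$.
\end{lemma}

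\textbf{Proof.} Minimize $\sum x_i$ over all $x\in[0,1]^n$ with $\sum x_iX_i\succeq\sum x_i^0X_i$. For a minimizer $x$ put
\begin{equation}\label{not}
N=\{i:x_i=1\},\quad F=\{i:0<x_i<1\},\quad f=|F|,\quad t=k-|N|.
\end{equation}
Choose $x$ with the least $f$. A relation $\sum_Fy_iX_i=0$ must have $\sum y_i=0$ by minimality, and moving along a nonzero such $y$ would reduce $f$. So the $X_i$, $i\in F$, are independent and $f\le m$. Note that $\sum_Fx_i\le t-c$.

If $t\ge f$, any $k$-element set containing $N\cup F$ will do. Let $t<f$. Since $t\le k$ and $f-t\le n-k$, the number $b=\min(t,f-t)$ is at most $j$, and
\begin{equation}\label{cmp}
c(f,t)^2=b-\frac{b(b-1)}{f-1}\le\frac{b(m-b)}{m-1}\le c^2.
\end{equation}

Apply Lemma \ref{quad} on $F$ with $C_{il}=\langle X_i,X_l\rangle$ for $i\ne l$. The vector $Y=\sum_F(z_i-x'_i)X_i$ has $\langle Y,Y\rangle\ge0$, so $Y\succeq0$ or $-Y\succeq0$. In the latter case $x-\varepsilon(z-x')$ would be feasible for small $\varepsilon>0$ and would have a smaller sum than $x$. Thus $Y\succeq0$, and the set $I=N\cup\{i\in F:z_i=1\}$ satisfies
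\begin{equation}\label{sur}
\sum_{i\in I}X_i-\sum_{i=1}^n x_iX_i=Y+s\sum_{i\in F}(1-x_i)X_i\succeq0.
\end{equation}
This proves the lemma. \qed

\medskip

The reduction to independent $X_i$ is the standard Carath\'eodory argument, used for pairs of rows in \cite{Sun}. For $d=2$, Lemma \ref{quad} is needed only with $(f,t)=(3,2)$, where it amounts to the three-row inequality of that paper.

From now on,
\begin{equation*}
X_i=(|w_i|,w_i),\qquad S=\sum X_i=(2,0),\qquad\tau=\frac{k-c}{n}\in(0,1).
\end{equation*}
Lemma \ref{round} with $x^0=\tau\one$ gives $\sum_IX_i\succeq\tau S$. This is \eqref{pol}, and for $d=2$ it is \eqref{main}.

\section{Proof of the equality criteria and tightness}

Call a polygon \emph{extremal} if equality holds in \eqref{pol}. This means that no $k$-element set $I$ satisfies $\sum_IX_i\succ\tau S$.

For an extremal polygon, $\sum y_iX_i\succeq0$ implies $\sum y_i\ge0$. Indeed, if the mean $\bar y$ of the $y_i$ were negative, then Lemma \ref{round} with $x^0=\tau\one+\varepsilon(y-\bar y\one)$ would contradict extremality. Consequently, there is a linear functional $h$ on the span of the $X_i$ with
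\begin{equation*}
h(X_i)=1\ \text{ for all } i,\qquad h(Y)\ge0\ \text{ for } Y\succeq0.
\end{equation*}
In particular, the $X_i$ are nonzero, and proportional ones are equal.

We will examine the vertices of the polytope
\begin{equation*}
P=\Bigl\{x\in[0,1]^n:\ \sum x_iX_i=\tau S\Bigr\},
\end{equation*}
keeping the notation \eqref{not}. A point of $P$ is a vertex exactly when the $X_i$, $i\in F$, are independent. Applying $h$, we see that each vertex has $\sum_Fx_i=t-c$ and is a minimizer in the proof of Lemma \ref{round}. So that proof applies to it. We will also use the fact that a positive combination of the $X_i$ with two non-proportional terms is $\succ0$.

\subsection*{Polygons with $d\ge3$ and $k\le n-2$}

Here $j\ge2$ and $1<c<j$.

\emph{Necessity.} Let $x$ be a vertex of $P$. The $X_i$ with $i\notin N$ are not all proportional, because $\sum(1-x_i)X_i=(1-\tau)S$. Also $t\ge c>1$. So if $t\ge f$, we can choose a $k$-element set $I\supseteq N\cup F$ such that $\sum_IX_i-\tau S=\sum_{I\setminus N}(1-x_i)X_i$ has two non-proportional terms. This contradicts extremality.

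Hence $t<f$, and extremality forces $s=0$ in \eqref{sur}. By Lemma \ref{quad} and \eqref{cmp}, every vertex of $P$ satisfies
\begin{equation}\label{vert}
f=m,\qquad t\in\{j,m-j\},\qquad x_i=\xi:=\frac{t-c}{m}\quad(i\in F).
\end{equation}

For $z\in Z$ put $y=z-\xi\one$. Then
\begin{equation}\label{sq}
\sum y_i=c,\qquad\sum y_i^2=t-2t\xi+m\xi^2=c^2.
\end{equation}
By symmetry, each product $y_iy_l$ with $i\ne l$ has mean zero over $Z$. So does $q(z)=y^TCy=\langle Y,Y\rangle$, where $Y=\sum_Fy_iX_i$. If $q(z)>0$, then $Y\succ0$ because $h(Y)=c>0$, contrary to extremality. Thus $q$ vanishes on $Z$.

Since $2\le t\le m-2$, we can perform two disjoint exchanges in $z$. The alternating sum of the four values of $q$ gives $C_{il}+C_{i'l'}=C_{il'}+C_{i'l}$ for any four distinct indices. Therefore $b_i=(C_{il}+C_{il'}-C_{ll'})/2$ depends only on $i$, and $C_{il}=b_i+b_l$ for $i\neq l$. Now $q(z)=2\sum b_iy_i(c-y_i)$, where $y_i(c-y_i)$ is positive for $z_i=1$ and negative for $z_i=0$. A single exchange shows that all $b_i$ are equal. So $\langle X_i,X_l\rangle$ has the same value $\kappa>0$ for all distinct $i,l\in F$.

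Suppose that some index $i$ lies outside $F$. Then $m=d+1$, and the $X_l$, $l\in F$, form a basis. Move $x_i$ into $[0,1]$, compensating on $F$, until a new vertex of $P$ is reached. If its fractional set were again $F$, then by \eqref{vert} the nonzero null vector $X_i$ would be a multiple of $\sum_FX_l\succ0$, which is impossible. So the new set is $F\cup\{i\}\setminus\{l\}$ for some $l\in F$, and $\langle X_i,X_r\rangle=\kappa$ for $r\in F\setminus\{l\}$.

The functionals $\langle\,\cdot\,,\sum_FX_r\rangle$ and $(m-1)\kappa h$ agree on the basis. Evaluating them at $X_i$ gives $\langle X_i,X_l\rangle=0$. Hence $X_i-X_l$ is orthogonal to the basis, and $X_i=X_l$. This proves a). By independence, $\tau p_r$ is the sum of the $x_i$ over the $r$-th cluster, which is an integer plus $\xi$. This proves b).

\emph{Sufficiency.} Let $U_r=(|u_r|,u_r)$, let $\kappa\ge0$ be the common value in a), and let $\xi=(t-c)/m$ be the fractional part in b). For $|I|=k$ we have
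\begin{equation*}
Y:=\sum_{i\in I}X_i-\tau S=\sum_r(\zeta_r-\xi)U_r,\qquad\zeta_r\in\mathbb Z,\quad\sum\zeta_r=t.
\end{equation*}
Since $\sum\zeta_r^2\ge t$, the computation \eqref{sq} yields
\begin{equation}\label{neg}
\langle Y,Y\rangle=\kappa\Bigl(c^2-\sum(\zeta_r-\xi)^2\Bigr)\le0.
\end{equation}
So $Y\not\succ0$, and the polygon is extremal.

\emph{Asymptotic tightness.} Polygons satisfying a) exist for any multiplicities. To get one, take $U_r=(1,e_r)$, where the unit vectors $e_r$ form a regular simplex, and move $\sum p_rU_r$ to $(2,0)$ by a Lorentz transformation and a scaling.

Fix $d$ and $k$. For large $n$ the numbers $m$, $j$, $c$ are constant. Choose integers $n_r\ge0$ with sum $k-j$, and put $\xi=(j-c)/m$ and $\mu_r=(n_r+\xi)/(k-c)$. Then $\sum\mu_r=1$. Take multiplicities with $p_r/n\to\mu_r$, so that $\omega=\max_rn\mu_r/p_r\to1$.

If $\sum_IX_i\succ\omega\tau S$, then $\sum_IX_i\succ\sum(n_r+\xi)U_r$, which \eqref{neg} excludes. So the left-hand side of \eqref{pol} is at most $2\omega\tau$. This proves Proposition \ref{poly}, except for tightness at $d=2$, which is shown below.

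For $d=3$ we have $m=4$, $j=2$ and $c=2/\sqrt3$. Since $c$ is irrational, b) means that all $p_r$ equal $n/4$ and $k\equiv2\pmod4$. Under a) we have $2|u_r|=\langle U_r,S\rangle=\kappa(n-p_r)$, so a) then describes a regular tetrahedron. Corollary \ref{cplx} follows.

\subsection*{Real matrices}

Now $d=2$ and $c=1$. We identify $X_i$ with $a_i^Ta_i$, so that $\succ0$ means positive definiteness. Passing from $A$ to $AR$ preserves this order and all linear relations among the $X_i$. If the rows of $AR$ have unit length, extremality therefore means that
\begin{equation}\label{ext}
\Bigl|\sum_{i\in I}v_i-(k-1)g\Bigr|\ge1\quad\text{whenever }|I|=k.
\end{equation}

We need two elementary facts. First, unit vectors $e,u_1,u_2,\dots$ satisfy
\begin{equation}\label{id}
\Bigl|e+\sum_r(u_r-e)\Bigr|^2=1+2\sum_{r<s}(u_r-e,u_s-e).
\end{equation}
In particular, $|u_1+u_2-e|<1$ exactly when $e$ lies strictly inside an arc shorter than a semicircle with ends $u_1,u_2$.

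Second, let $e,e'$ be non-adjacent sharp vertices of $\Pi$. Opposite angles of an inscribed quadrilateral add up to $180^\circ$, so any two vertices separated by the chord $ee'$ are antipodal. Hence, for a suitable $u$,
\begin{equation}\label{kite}
\Pi\ \text{has exactly four vertices}\ u,\ e,\ -u,\ e',\ \text{and}\ {-u}\ \text{is sharp}.
\end{equation}

\emph{Necessity.} At a vertex of $P$ we have $f\le3$ and $\sum_Fx_i=t-1$, so $f\ne1$. If $t\ge f\ge2$, rounding up contradicts extremality. So either $f=0$ or $(f,t)=(3,2)$.

\textbf{Case A.} Some vertex has $(f,t)=(3,2)$.

Put $Y=\sum_F(1-x_i)X_i\succ0$ and $T=N\cup F$. For $l\in F$, extremality applied to $T\setminus\{l\}$ gives $Y-X_l\not\succ0$, that is, $\tr(Y^{-1}X_l)\ge1$. But
\begin{equation*}
\sum_{l\in F}(1-x_l)\tr(Y^{-1}X_l)=2=\sum_{l\in F}(1-x_l).
\end{equation*}
So all three traces equal $1$, and $h=\tr(Y^{-1}\,\cdot\,)$. For $R=Y^{-1/2}$, all rows of $AR$ have unit length and $\sum_F(1-x_i)v_i=0$. Therefore
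\begin{equation}\label{T}
\begin{gathered}
|T|=k+1,\qquad\sum_{i\in T}v_i=(k-1)g,\\
\text{and three of the } v_i,\ i\in T,\text{ form an acute triangle}.
\end{gathered}
\end{equation}

Let us deduce 2) from \eqref{T}. The origin is interior to the triangle, and the complement $V$ of $T$ has the required size and sum. Let $r\in V$, and apply \eqref{ext} to the sets $T\cup\{r\}\setminus\{i,l\}$ with distinct $i,l\in T$. By \eqref{id}, $(v_i-v_r,v_l-v_r)\ge0$. In particular, $v_r$ is a vertex of the acute triangle. So every vertex of $\Pi$ occurs in $T$, and $v_r$ is sharp.

Suppose that $V$ contains non-adjacent vertices $e,e'$, and that the vertex $u$ in \eqref{kite} is not sharp. All copies of $u$ then lie in $T$. If there were two, we could replace $u,u,-u$ in $T$ by $e,e'$. This violates \eqref{ext}, since $|e+e'-u|<1$. So 2) holds.

\textbf{Case B.} All vertices of $P$ are indicators of sets $N$, where $|N|=k-1$.

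Suppose first that the $X_i$ take two or three values. These values are independent, so $N$ contains exactly $\tau p$ indices of a cluster of size $p$. Thus every cluster meets both $N$ and its complement. For two values, a suitable $R$ clearly exists and 1) holds.

For three values, $X_1+X_2-X_3\not\succ0$ in any numbering of them. Write $h=\tr(H\,\cdot\,)$ with $H\succeq0$. If $H$ were singular, the three rows would be $\pm(1,s_i)$ in a suitable basis, say with $s_1<s_3<s_2$. Then $X_1+X_2-X_3$ would have upper left entry $1$ and determinant $2(s_3-s_1)(s_2-s_3)>0$, a contradiction. So we can take $R=H^{1/2}$, and 1) holds by \eqref{id}.

Now suppose that there are at least four values. Since $P$ contains the interior point $\tau\one$ of the cube, its edge directions span all linear relations among the $X_i$. Each edge direction is supported on a minimal dependent set, which consists of two equal or four distinct $X_i$. Relations of the first kind do not span, so the second kind occurs.

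Such an edge joins two indicators, so its coefficients are $\pm1$ with sum zero. After renumbering, we get a vertex $N$ with
\begin{equation*}
X_1+X_2=X_3+X_4=:Y,\qquad1,2\in N,\quad3,4\notin N.
\end{equation*}
For $R=Y^{-1/2}$ both pairs of rows become orthonormal. Hence $h=\tr(Y^{-1}\,\cdot\,)$, all rows of $AR$ have unit length, $v_2=-v_1$ and $v_4=-v_3$. If there are no other values, then $\Pi$ is a rectangle and 1) holds.

Let $v_i$ be a fifth value. One of $v_1,v_2$ lies strictly inside the shorter arc joining $v_i$ to one of $v_3,v_4$. If $i\notin N$, replacing that point in $N$ by the two ends of the arc violates \eqref{ext}. So $i\in N$. The origin is interior to the triangle $v_i,\pm v_1,\pm v_3$ for some choice of signs. Thus $T=N\cup\{3,4\}$ satisfies \eqref{T}, and 2) follows as in Case A.

\emph{Sufficiency.} Fix $I$ with $|I|=k$. Under 1), put $y=\one_I-\one_N$, where $N$ is the given set of $k-1$ indices. Under 2), put $y=\one_T-\one_I$, where $T$ is the complement of $V$. The vector in \eqref{ext} is $\pm\sum y_iv_i$.

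Collect equal terms. We obtain a combination $\sum y_vv$ of the vertices of $\Pi$ whose coefficients are integers, have sum $1$, and are negative only at sharp vertices. We must show that its length is at least $1$.

(i) If only one coefficient is positive, this is the triangle inequality. If only one is negative, it follows from \eqref{id}. This covers every $\Pi$ with at most three vertices.

(ii) If $\Pi$ is a rectangle with vertices $\pm e,\pm u$, the combination is $\alpha e+\beta u$ with integers $\alpha,\beta$ of odd sum. Its length is at least $\bigl||\alpha|-|\beta|\bigr|\ge1$.

In the remaining cases 2) holds, $\Pi$ has at least four vertices and is not a rectangle, and at least two coefficients are negative.

(iii) Suppose that two negative coefficients belong to non-adjacent vertices $e,e'$. The vertex $u$ in \eqref{kite} is not sharp, so it occurs once and $y_u\in\{0,1\}$. Writing $u=-(-u)$, we get an integer combination of $e,e',-u$ with coefficient sum $\pm1$. This triangle has no obtuse angle, so (i) applies to it.

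(iv) Otherwise exactly two coefficients are negative, at adjacent vertices $e,e'$. Since the origin is interior to $\Pi$, every other vertex $u$ lies on the longer arc between them. The triangle $e,e',u$ then has no obtuse angle and contains the origin. So $u$ lies in the cone spanned by $-e$ and $-e'$.

Our combination is therefore a sum of an odd number of unit vectors in a half-plane. It is classical that such a sum has length at least $1$. Indeed, order the vectors by angle and pair them symmetrically about the middle one. The sum of each pair has a nonnegative inner product with the middle vector.

This completes the proof of Proposition \ref{crit}.

\emph{Tightness.} Any unit vectors $v_1,\dots,v_n$, not all equal, come from a matrix with orthonormal columns. Take their square roots as the rows of $B$, and put $A=B(B^TB)^{-1/2}$.

If $\nu=\gcd(k-1,n)>1$, take two values with multiplicities $n/\nu$ and $n-n/\nu$. Both multiplicities become integers when multiplied by $\tau=(k-1)/n$, so 1) holds.

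If $\nu=1$, choose $1\le p\le n-1$ with $(k-1)p\equiv1\pmod n$. Here $p\ne n-1$, because $n\nmid k$. For $(p_1,p_2,p_3)=(1,p,n-1-p)$, the fractional parts of the numbers $\tau p_r$ are
\begin{equation*}
\xi_1=\frac{k-1}{n},\qquad\xi_2=\frac1n,\qquad\xi_3=\frac{n-k}{n}.
\end{equation*}
The numbers $1-\xi_r$ lie in $(0,1)$ and have sum $2$, so they are the side lengths of a nondegenerate triangle. Hence there are three unit vectors $e_r$ with $\sum(1-\xi_r)e_r=0$, and they form an acute triangle.

Take $e_r$ with multiplicity $p_r$. A set $T$ containing $\lceil\tau p_r\rceil$ copies of each $e_r$ satisfies \eqref{T}, and its complement satisfies 2). This completes the proofs of Propositions \ref{real} and \ref{poly}.

\end{document}
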